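# A superlinear lower bound for least-index local search in Gaussian binary quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Lindberg and Rodriguez for binary quadratic programs, which repeatedly flips the first coordinate whose flip lowers the objective. From experiments with Gaussian objectives they conjectured that it stops within $2n$ flips. We prove that no linear bound holds in that model. If the coefficients are independent standard normal and the starting point is independent of them, then the number of flips divided by $n$ tends to infinity in probability. The same holds for Gaussian Max-Cut, and for three other rules that bring in the variables one at a time. The proof gives no explicit rate of divergence.

## 1. Introduction

A binary quadratic program minimizes a quadratic function over the vertices of a cube:
$$\min\ x^TCx+2c^Tx\quad\text{subject to}\quad x\in\{-1,+1\}^n, \tag{BQP}$$
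where $C=(c_{ij})$ is symmetric. The case $c=0$ is weighted Max-Cut, and for Gaussian $C$ it is the ground state problem of the Sherrington–Kirkpatrick (SK) model.

In their study of when the Shor relaxation of (BQP) is exact, Lindberg and Rodriguez [8] enclosed each piece of the SDP exact region in a polyhedral cone $P_x$. In terms of the *local fields*
$$h_i(x)=-c_i-\sum_{j\ne i}c_{ij}x_j,$$
this cone is $P_x=\{(C,c): x_ih_i(x)>0\text{ for all }i\}$. Flipping $x_i$ changes the objective by $4x_ih_i(x)$, so $(C,c)\in P_x$ means that $x$ is a strict local minimum. Call $i$ *unstable* at $x$ if $x_ih_i(x)<0$, and *stable* otherwise. Algorithm 1 of [8] flips the unstable coordinate of least index until none is left.

We call an instance *Gaussian* if the $c_{ij}$ with $i<j$ are independent standard normal, and $c$ is either zero or an independent standard normal vector. The diagonal of $C$ plays no role. On Gaussian instances with $c\neq 0$ and $n\le100$, Lindberg and Rodriguez always observed fewer than $2n$ flips. They conjectured that $2n$ is an upper bound [8, Conjecture 4.8].

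**Question 1.1.** Does Algorithm 1 stop after $O(n)$ flips on a typical Gaussian instance?

For worst-case inputs the answer is negative, since local search can take exponentially many steps under every pivot rule [12, 6]. Those instances are carefully designed. For random weights on the complete graph, Angel, Bubeck, Peres and Wei [1] proved a polynomial upper bound for all pivot rules and conjectured a quasi-linear one. Their exponent was lowered in [2].

Evidence for lower bounds on Gaussian instances has come from simulation. Erba et al. [4] report linear running time for the greedy and random rules, and quadratic time for the reluctant rule. Liu and Kunisky [9] fit exponents near $1.1$ and $2.1$ for the greedy and reluctant rules. Physicists have observed avalanches of all sizes in the slowly driven SK model [11], and have modelled the local fields as random walks that are pushed away from zero [14]. Our proof starts from that picture.

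Among rigorous results, Huang and Sellke [5] showed that low-degree algorithms fail to find local optima whose fields are bounded away from zero. Dandi et al. [3] described sequential dynamics over a bounded number of passes. We know of no earlier proof that any pivot rule needs superlinearly many flips on Gaussian instances from a start independent of the instance.

Our analysis divides a run into stages. Write $[k]=\{1,\dots,k\}$.

**Definition 1.2.** An *incremental search* performs stages $k=1,\dots,n$. In stage $k$, as long as $[k]$ contains unstable coordinates, it flips one of them. The choice is made by one of four fixed rules: least index, greatest index, largest $|h_i|$, or smallest $|h_i|$.

Algorithm 1 is the incremental search with the least-index rule, because it flips a coordinate beyond $k$ only when all of $[k]$ is stable.

**Example 1.3.** Take $n=2$, $c=(1,5)$ and $c_{12}=2$, and start at $(1,1)$. Stage 1 moves to $(-1,1)$. Stage 2 moves to $(-1,-1)$, which makes the first coordinate unstable again, and ends at $(1,-1)$. $\diamond$

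We answer Question 1.1 in the negative. Theorem 5.3 states that for a Gaussian instance, a start independent of it, and any fixed $\theta>0$ and $K$,
$$\mathbb P\big(\text{every }\lceil\theta n\rceil\text{ consecutive stages contain more than }Kn\text{ flips}\big)\longrightarrow1 .$$
Thus the conjectured allowance of $2n$ flips is eventually exceeded within any one percent of the stages.

The proof counts coordinates whose field is close to zero shortly before their first flip, which we call marked. Section 2 shows that the stages keep supplying new randomness. In Section 3 we show that this randomness flips a marked coordinate many times, so a run of linear length has few of them. Section 4 contains a first passage estimate. In Section 5 we use it to show that a run of linear length has many marked coordinates, which is a contradiction.

## 2. Fresh coordinates and frozen runs

We first fix notation. Changing the sign of $x_j$, of $c_j$ and of all $c_{ij}$ with $i\ne j$ preserves the Gaussian law and commutes with the search. We may therefore start at $(1,\dots,1)$. Ties and zero fields have probability zero.

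Let $X^k$ be the state at the end of stage $k$. All coordinates in $[k]$ are stable at $X^k$, and $X^k_j=1$ for $j>k$. A *window* is an interval $(k,k']$ of integers, viewed as a set of stages or of coordinates. Let $T(k,k']$ be the number of flips made in it. A coordinate $j\in(k,k']$ is *fresh* for this window if $X^{k'}_j=-1$.

Fix $0<\theta_1<\theta_2<1$ and $K\ge1$, and put
$$\gamma=(1-\theta_2)/2,\qquad m=\lfloor(\theta_2+\gamma)n\rfloor,\qquad k_0=\lceil\theta_1n\rceil .$$
Let $\ell$ be the power of two with $(\theta_2-\theta_1)n/4<\ell\le(\theta_2-\theta_1)n/2$. Our goal is to prove
$$\mathbb P\big(T(k_0,k_0+\ell]\le K\ell\big)\longrightarrow0. \tag{2.1}$$
All windows below lie in $(0,\theta_2n]$. All other parameters are fixed as $n\to\infty$, and "with high probability" means with probability $1-o(1)$. We write $\Phi$ for the standard normal distribution function.

For distinct $i,j\in[m]$ put $J_{ij}=-c_{ij}$, and put $J_{jj}=0$ and $b_j=-c_j-\sum_{l>m}c_{jl}$. The coordinates beyond $m$ stay at $1$ during our stages, so we drop them and write
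$$h_j(x)=b_j+(Jx)_j .$$
The $b_j$ are independent of $J$ and of each other. They are centered normal with a common variance $N$, where $\gamma n\le N\le n$.

To *freeze* coordinate $i$ means to continue the search while ignoring $i$ in the choice of flips and in the test for the end of a stage. This is a form of the cavity method [10].

**Remark 2.1.** Under each of the four rules, deleting a candidate that is not chosen leaves the choice unchanged. Hence the actual run agrees with the frozen run until the actual run flips $i$. If $i$ is unstable when the frozen run ends a stage $k\ge i$, then the actual run flips $i$ at some time between the freezing and the end of stage $k$.

**Lemma 2.2.** *There is $\kappa\in(0,1)$, depending only on $\gamma$, with the following property. For every $\Lambda\ge1$ there is $\delta>0$ such that, with high probability, every window of length $\tau\in[\sqrt n,\delta n]$ with at most $\Lambda\tau$ flips has at least $\kappa\tau$ fresh coordinates.*

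*Proof.* With high probability $\|J\|\le3\sqrt n$. Fix a window $(k,k+\tau]$, and call $j$ exceptional if $|(JX^k)_j|>6\sqrt{n/\gamma}$. The norm bound allows at most $\gamma n/4\le(m-k)/4$ exceptional indices.

Permuting the indices in $(k,m]$ preserves both $X^k$ and the law of $(J,b)$. So, given their number, the exceptional indices in $(k,m]$ form a uniformly random subset. When this number is at most $(m-k)/4$, at least half of the window is non-exceptional, except with probability $e^{-\Omega(\tau)}$.

The $b_j$ with $j>k$ are independent of $(J,X^k)$. Each is below $-7\sqrt{n/\gamma}$ with probability at least $6\kappa:=\Phi(-7/\gamma)$. By a Chernoff bound and a union bound, with high probability every window of length $\tau\ge\sqrt n$ contains at least $2\kappa\tau$ indices $j$ with $h_j(X^k)\le-\sqrt n$.

Suppose such a window has at most $\Lambda\tau$ flips and fewer than $\kappa\tau$ fresh coordinates. Then a set $S$ of $\lceil\kappa\tau\rceil$ of these indices has $h_j(X^{k+\tau})>0$. With $u=(X^{k+\tau}-X^k)/2$ we obtain
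$$\mathbf 1_S^TJu\ge\kappa\tau\sqrt n/2 .$$
Both $\mathbf 1_S$ and $u$ lie in $\{0,\pm1\}^m$ and have at most $s=\lceil\Lambda\tau\rceil$ nonzero entries. There are at most $(2en/s)^s$ such vectors, and for two of them $v^TJu$ has variance at most $2s^2$. A union bound shows that, with high probability, for all $s\le n$ and all such pairs,
$$v^TJu\le4s^{3/2}\sqrt{\log(2en/s)} .$$
The last two displays are incompatible when $\tau/n$ is small enough in terms of $\Lambda$ and $\kappa$. $\square$

## 3. An upper bound for marked coordinates

In this section we show that a linear number of flips leaves room for few marked coordinates. For an integer $p\ge2$ put $w=2^{-p}\ell$. The *grid points* are the integers $q=k_0+1+jw$ with $0\le j<2^p$.

**Definition 3.1.** Let $\Lambda,L\ge1$. A coordinate $i$ is *$(\Lambda,L)$-marked* at a grid point $q\ge i$ if:

- (M1) $T(k_0,q]\le K\ell$;
- (M2) $i$ is not flipped in stages $1,\dots,q$, and $h_i(X^q)\le L\sqrt w$;
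- (M3) one of the first $\Lambda w$ flips of the window $(q,q+w]$ is a flip of $i$.

Let $Z_p(\Lambda,L)$ be the number of marked coordinates.

A coordinate is marked at no more than one grid point, and at most $\Lambda w$ coordinates are marked at each grid point. Note that $h_i(X^q)>0$ in (M2).

The next lemma says that a small field leads to flips. It rests on the fact that, while $i$ is not flipped, the other coordinates see almost nothing of the couplings between $i$ and the newly admitted variables.

**Lemma 3.2.** *For every $L_1>0$ there is $M=M(L_1,\gamma)$ such that the following holds. Let $B=(k,k']$ be a window with $k\ge k_0$, and let $i\le k$. Consider three events:*

- *$E$ is any event determined by the states visited in stages $1,\dots,k$ and the values of $h_i$ at those states;*
- *$E'$ is the event that $T(k_0,k']\le K\ell$, that $B$ has at least $\kappa|B|$ fresh coordinates, and that $|h_i(X^{k'})|\le L_1\sqrt{|B|}$;*
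- *$F$ is the event that one of the first $K\ell+1$ flips after stage $k_0$ is a flip of $i$ made in $B$.*

*Then*
$$\mathbb P(E\cap E')\le\tfrac12\mathbb P(E)+M\,\mathbb P(E\cap F).$$

*Proof.* Put $\xi=(J_{ij})_{j\in B}$ and $\beta=b_i+\sum_{j\in B}\xi_j$. Let $\mathcal F$ be the $\sigma$-field generated by $\beta$, the entries of $J$ other than the $\xi_j$, and the $b_l$ with $l\notin B\cup\{i\}$. In the first $k$ stages all coordinates of $B$ equal $1$, and only the fields of $[k]$ are consulted. Hence $E$ and $\sigma=X^k_i$ are $\mathcal F$-measurable.

Let $\mathcal G$ be generated by $\mathcal F$ and the variables $b'_j=b_j+\sigma\xi_j$ for $j\in B$. Freeze $i$ at the end of stage $k$ and continue through stage $k'$. This frozen run is $\mathcal G$-measurable. Let $Y$ be its final state and let $U=\{j\in B:Y_j=-1\}$. Then
$$h_i(Y)=\beta+\sum_{l\notin B}J_{il}Y_l-2\sum_{j\in U}\xi_j .$$

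Given $\mathcal G$, the density of $\xi$ is proportional to
$$\exp\Big(-\frac{|\xi|^2}{2}-\frac{(\beta-\mathbf 1^T\xi)^2}{2N}-\frac{|b'-\sigma\xi|^2}{2N}\Big).$$
Its precision matrix is $I+(I+\mathbf 1\mathbf 1^T)/N\preceq(2/\gamma)I$. So $H=\sigma h_i(Y)$ is conditionally Gaussian with variance at least $2\gamma|U|$.

Let $E''\in\mathcal G$ be the event that the frozen run satisfies the first two conditions of $E'$. On $E''$ we have
$$\mathbb P\big(0\le H\le L_1\sqrt{|B|}\ \big|\ \mathcal G\big)\le\frac12+\frac{\mathbb P(H<0\mid\mathcal G)}{\Phi(-L_1/\sqrt{2\gamma\kappa})}.$$
Indeed, if the conditional mean of $H$ exceeds $L_1\sqrt{|B|}$, then the left side is at most $1/2$. Otherwise the last term is at least $1$.

By Remark 2.1,
$$E'\setminus F\subseteq E''\cap\{0\le H\le L_1\sqrt{|B|}\}\qquad\text{and}\qquad E''\cap\{H<0\}\subseteq F .$$
Integrating the conditional inequality over $E\cap E''$ proves the lemma. $\square$

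We now apply the lemma on many time scales after each marked coordinate.

**Proposition 3.3.** *For all $\Lambda,L\ge1$,*
$$\lim_{p\to\infty}\ \limsup_{n\to\infty}\ \mathbb E Z_p(\Lambda,L)/\ell=0 .$$

*Proof.* Fix $\alpha\in(0,1)$ and let $p$ be large. Put $\Lambda'=\Lambda K/\alpha$, $R=\lfloor p/2\rfloor$ and $\tau_r=2^rw$ for $0\le r\le R$. Thus $\tau_R\le2^{-p/2}\ell$.

*Step 1: most marks are followed by few flips.* Call a grid point $q$ *calm* if
$$q+\tau_R\le k_0+\ell,\qquad T(k_0,q+\tau_R]\le K\ell,\qquad T(q,q+\tau_r]\le\Lambda'\tau_r\ \text{ for }0\le r\le R .$$
Among the grid points satisfying (M1), at most $2\cdot2^R$ fail one of the first two conditions. They carry at most $2\Lambda\tau_R\le\alpha\ell$ marks.

Consider the grid points that fail only the third condition. Take the leftmost one, $q$, choose a violating $r$, discard the grid points in $[q,q+\tau_r)$, and repeat. The chosen windows $(q,q+\tau_r]$ are disjoint and contain at most $K\ell$ flips in total. Their total length is therefore at most $K\ell/\Lambda'$, and the discarded points carry at most $\Lambda K\ell/\Lambda'=\alpha\ell$ marks.

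So the set $S$ of coordinates marked at calm points has $|S|\ge Z_p-2\alpha\ell$. For $i\in S$, let $q(i)$ be its grid point.

*Step 2: the fields stay small on most scales.* Put $u_{i,r}=X^{q(i)+\tau_r}-X^{q(i)}$. We claim that with high probability
$$\sum_{i\in S}\sum_{r=1}^R\frac{|(Ju_{i,r})_i|}{\sqrt{\tau_r}}\le M_1pn, \tag{3.1}$$
where $M_1$ depends only on $K$ and $\Lambda'$.

The left side equals $\sum_{i\in S}(Jv_i)_i$, where $v_i=\sum_r\pm u_{i,r}/\sqrt{\tau_r}$ for suitable signs. We count the possible families $(v_i)_{i\in S}$.

Consider the sequence of states $X^q$ at the grid points satisfying (M1). It is determined by its length, its first state, and the set of pairs $(j,q)$ at which coordinate $j$ changes between consecutive terms. This set has at most $Kn$ elements out of at most $2^pn$, so it has at most $e^n2^{pKn}$ possible values. There are at most $(2^p+1)^n$ choices for $S$ and $q(\cdot)$, and at most $2^{Rn}$ choices of signs. In all there are at most $e^{M_2pn}$ families, with $M_2$ depending only on $K$.

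In each family that can occur, $u_{i,r}$ has at most $\Lambda'\tau_r$ nonzero entries, all equal to $\pm2$. Hence
$$|v_i|^2\le4\Lambda'\sum_{r,r'}2^{-|r-r'|/2}\le24\Lambda'R .$$
For a fixed family, $\sum_i(Jv_i)_i$ is centered Gaussian with variance at most $2\sum_i|v_i|^2\le48\Lambda'Rn$. A union bound gives (3.1).

Since $p\le3R$ and $n/\ell$ is bounded, (3.1) and (M2) give a constant $L_1$, independent of $p$, such that
$$|h_i(X^{q(i)+\tau_r})|\le L_1\sqrt{\tau_{r-1}}$$
for all but $\alpha R\ell$ of the pairs $(i,r)\in S\times[R]$.

*Step 3: counting flips.* For a grid point $q$ with $q+\tau_R\le k_0+\ell$, a coordinate $i\le q$ and $r\in[R]$, apply Lemma 3.2 with
$$B=(q+\tau_{r-1},\,q+\tau_r],\qquad E=E_{i,q}=\{i\text{ is marked at }q\}.$$
This is allowed because $E_{i,q}$ is determined by the end of stage $q+w$. Denote the other two events by $E'_{i,q,r}$ and $F_{i,q,r}$.

If $q$ is calm, then $B$ has at most $2\Lambda'|B|$ flips. For large $p$, Lemma 2.2 gives it at least $\kappa|B|$ fresh coordinates. By Steps 1 and 2, with high probability $E_{i,q}\cap E'_{i,q,r}$ occurs for at least $R(Z_p-3\alpha\ell)$ triples $(i,q,r)$.

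On the other hand, each $i$ is marked at most once, and the $R$ windows attached to one $q$ are disjoint. So distinct triples for which $E_{i,q}\cap F_{i,q,r}$ occurs account for distinct flips, and there are at most $K\ell+1$ of them. Summing Lemma 3.2 over all triples gives
$$R(\mathbb EZ_p-3\alpha\ell)-o(n)\le\tfrac12R\,\mathbb EZ_p+M(K\ell+1),$$
with $M$ independent of $p$. Thus $\limsup_n\mathbb EZ_p/\ell\le6\alpha+2MK/R$. Let $p\to\infty$ and then $\alpha\to0$. $\square$

## 4. First passage along a path in the cube

To produce marked coordinates we must exclude the possibility that fields cross zero only during rare bursts of flips. For this we bound the chance of a first crossing at any single step.

We use two comparison inequalities for centered Gaussian vectors $Y$ and $Y'$ [7, Section 3.3].

- *Slepian:* if the variances agree and $\mathbb EY_jY_l\le\mathbb EY'_jY'_l$ for all $j,l$, then $\mathbb P(Y_j>a_j\ \forall j)\le\mathbb P(Y'_j>a_j\ \forall j)$ for all real $a_j$.
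- *Sudakov–Fernique:* if $\mathbb E(Y_j-Y_l)^2\le\mathbb E(Y'_j-Y'_l)^2$ for all $j,l$, then $\mathbb E\max_jY_j\le\mathbb E\max_jY'_j$.

**Lemma 4.1.** *Let $z_0,\dots,z_t$ be a path in $\{-1,+1\}^d$ that changes one coordinate at each step, and let $g$ be standard normal in $\mathbb R^d$. Put*
$$G_u=\tfrac12\langle g,z_u-z_0\rangle,\qquad\rho_t=\big(\min_{u<t}G_u-G_t\big)_+ .$$
*Suppose some point of the path is at Hamming distance at least $D$ from $z_t$, for an integer $D\geq1$. Then $\mathbb E\rho_t\le1/\sqrt D$. Moreover, if $v\in\{0,\pm1\}^d$ has at most $s\le D/2$ nonzero entries and $L\ge1$, then*
$$\mathbb E\big[\rho_t;\ \langle g,v\rangle>L\sqrt s\big]\le\frac{M}{L\sqrt D},$$
*where $M$ is an absolute constant.*

*Proof.* Let $S_j$ be a random walk with standard normal steps, and put $\mu_j=(\min_{1\le r\le j}S_r)_+$. We need two classical facts:
$$\mathbb E[\mu_j\mid S_j]=\frac{(S_j)_+}{j},\qquad\mathbb P(a+S_r>0\ \forall r\le j)\le\frac{\sqrt{2\pi}\,(1+a)}{\sqrt j}\quad(a\ge0). \tag{4.1}$$

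The first is a cyclic identity of the kind in [13]. It is trivial when $S_j\le0$. When $S_j>0$, extend the first $j$ steps periodically and put $f(r)=\min_{r'\ge r}S_{r'}$. The cyclic shift by $r$ has $\mu_j=f(r+1)-f(r)$. The $j$ shifts have the same law, and these values sum to $S_j$.

For the second, let $A$ be the event in question, and stop $a+S_r$ at its first nonpositive value with $r\ge1$. The overshoot has mean at most $1$, so $\mathbb E[a+S_j;A]\le a+1$. Both $\mathbf 1_A$ and $(a+S_j)_+$ increase with the steps, so they are positively correlated by the Harris inequality. Hence $\mathbb E[a+S_j;A]\ge\sqrt{j/2\pi}\ \mathbb P(A)$.

Now for each $j\in[D]$ choose a point $z_u$ of the path at distance exactly $j$ from $z_t$, and put $Y_j=G_u-G_t$. Then $\rho_t\le(\min_jY_j)_+$. Each $Y_j$ is the inner product of $g$ with a $\{0,\pm1\}$-vector having $j$ nonzero entries.

Decreasing $s$ only enlarges the event in the lemma, so we may assume that $v$ has exactly $s\ge1$ nonzero entries. The vector $(Y_1,\dots,Y_D,\langle g,v\rangle)$ then has the same variances as $(S_1,\dots,S_D,S_s)$, and its covariances are no larger. Apply Slepian's inequality with a common threshold $a$ for the $Y_j$, and integrate over $a>0$. This gives $\mathbb E\rho_t\le\mathbb E\mu_D\le1/\sqrt D$ and
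$$\mathbb E[\rho_t;\langle g,v\rangle>L\sqrt s]\le\mathbb E[\mu_D;S_s>L\sqrt s].$$

Finally, $\mu_D\le\mu_s\mathbf 1\{S_r>0\text{ for }s<r\le D\}$. By the Markov property at time $s$ and (4.1), the right side above is at most
$$\frac{\sqrt{2\pi}}{s\sqrt{D-s}}\ \mathbb E\big[S_s(1+S_s);\ S_s>L\sqrt s\big].$$
On this event $S_s(1+S_s)\le2S_s^3/(L\sqrt s)$, which gives the claim. $\square$

## 5. The running time of incremental search

In this final section we show that a run of linear length has many marked coordinates, and we deduce the lower bound. Put $\Lambda=8K$.

### 5.1. Producing marked coordinates

Let $1\le p_0<p$, $W=2^{-p_0}\ell$ and $w=2^{-p}\ell$. Consider the $\ell/(2W)$ integers $k\in k_0+2W\mathbb Z$ with $k_0\le k<k_0+\ell$. For each of them, divide $(k+W,k+2W]$ into windows of length $w$. Call such a window *heavy* if it has more than $2\Lambda w$ flips, and *light* otherwise.

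**Definition 5.1.** We say that $k$ is *$\varepsilon$-regular* if:

- (R1) $T(k_0,k+2W]\le K\ell$;
- (R2) each of $(k,k+W]$ and $(k+W,k+2W]$ has at most $\Lambda W$ flips and at least $\kappa W$ fresh coordinates;
- (R3) the heavy windows have at most $\varepsilon W$ flips in total, and every light window has at least $\kappa w$ fresh coordinates.

In the next statement it is essential that $\alpha$ does not depend on $p$.

**Proposition 5.2.** *There are $\varepsilon>0$ and $L\ge1$, depending only on $K$ and $\gamma$, with the following property. For every $p_0$ there is $\alpha>0$ such that, for all sufficiently large $p$,*
$$\mathbb P\big(i\text{ is }(3\Lambda,L)\text{-marked}\big)\ge\alpha\,\mathbb P(k\text{ is }\varepsilon\text{-regular})-o(1),$$
*uniformly in $k$ and in $i\in(k,k+W]$.*

*Proof.* The constants $M,\kappa_1,\kappa_2>0$ below depend only on $K$ and $\gamma$.

*Step 1: freezing $i$.* Freeze $i$ from the start and omit the empty stage $i$. Over the stages we consider, this is the ordinary run on the instance in which index $i$ has been moved to position $n$. That instance is again Gaussian, so $k$ is $\varepsilon$-regular for the frozen run with the same probability as for the actual run.

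A frozen stage $j\ge i$ corresponds to the actual stage $j+1$. Thus the frozen windows of length $w$ in $(k+W,k+2W]$ correspond to actual windows $(q,q+w]$, where $q\geq i$ is a grid point.

The frozen run is measurable with respect to the $\sigma$-field $\mathcal G$ generated by the $J_{jl}$ and $b'_j=b_j+J_{ij}$ with $j,l\in[m]\setminus\{i\}$. With high probability $|b'|^2\le2n(N+1)$. Condition on $\mathcal G$, and assume that this bound holds and that $k$ is $\varepsilon$-regular for the frozen run. It suffices to show that $i$ is marked with conditional probability at least $\alpha$.

Let $z_0,\dots,z_{t_2}$ be the path of the frozen run from the end of stage $k$ to the end of stage $k+2W$. Let $z_{t_1}$ be the state at the end of stage $k+W$. We omit coordinate $i$ from these vectors. Put $g=(J_{ij})_{j\ne i}$ and define $G_t$ as in Lemma 4.1. The field of $i$ at $z_t$ is
$$H_t=H_0+2G_t .$$

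Given $\mathcal G$, the vector $g$ is normal with mean $b'/(N+1)$ and covariance $\frac N{N+1}I$. Given also $g$, the variable $H_0$ is normal with mean $\langle g,z_0\rangle$ and variance $N$.

Let $\mathbb Q$ be the law under which $g$ is standard normal and $H_0$ is an independent centered normal variable of variance $N$. The relative entropy of $\mathbb Q$ with respect to the true conditional law is
$$\frac{m-1}2\Big(\frac1N-\log\Big(1+\frac1N\Big)\Big)+\frac{|b'|^2}{2N(N+1)}+\frac{m-1}{2N}\le\frac2\gamma$$
for large $n$. For any event $F$ in the variables $(g,H_0)$, this entropy is at least $\mathbb Q(F)\log(1/\mathbb P(F\mid\mathcal G))-\log2$. Hence
$$\mathbb P(F\mid\mathcal G)\ge\exp\big(-(1+2/\gamma)/\mathbb Q(F)\big). \tag{5.1}$$
We work under $\mathbb Q$ from now on. Let $t^*$ be the first $t$ with $H_t\le0$, or $\infty$ if there is none.

*Step 2: the field crosses zero.* We claim that
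$$\mathbb Q(t_1<t^*\le t_2)\ge\kappa_1\sqrt{W/n}. \tag{5.2}$$
Let $U$ be the set of fresh coordinates of $(k+W,k+2W]$. Write $G_{t_2}=G'-\sum_{j\in U}g_j$. Neither $G'$ nor $G_0,\dots,G_{t_1}$ involves the $g_j$ with $j\in U$.

Since $\mathbb E(G_u-G_{u'})^2\le|u-u'|$, comparison with a random walk by Sudakov–Fernique gives $\mathbb E\max_{u\le t_1}(-G_u)\le\sqrt{\Lambda W}$. Also $G'$ has variance at most $2\Lambda W$. Put $y=4\sqrt{\Lambda W}$. The following three events are independent:

- $\min_{u\le t_1}G_u\ge-y$ and $G'\le y$, which has probability at least $1/2$;
- $\sum_{j\in U}g_j\ge3y$, which has probability at least $\Phi(-12\sqrt{\Lambda/\kappa})$;
- $2y<H_0\le4y$, which has probability at least a constant times $\sqrt{W/n}$.

Together they give $H_u>0$ for $u\le t_1$ and $H_{t_2}\le0$. This proves (5.2).

*Step 3: the crossing can be placed in a light window.* Given $g$, the event $t^*=t$ confines $H_0$ to an interval of length $2\rho_t$. So
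$$\mathbb Q(t^*=t\mid g)\le\rho_t/\sqrt N .$$
The points $z_0$ and $z_{t_1}$ are at distance at least $\kappa W$. For $t>t_1$, one of them is therefore at distance at least $\kappa W/2$ from $z_t$, and Lemma 4.1 gives $\mathbb Q(t^*=t)\le M/\sqrt{Wn}$. By (R3), the step $t^*$ falls in a heavy window with probability at most $M\varepsilon\sqrt{W/n}$.

Now consider a light window $I$, with path $z_u,\dots,z_{u'}$ and fresh set $U_I$. For $u<t\le u'$ put
$$V_t=G_u-G_t,\qquad V_I=G_{u'}-G_u+\sum_{j\in U_I}g_j .$$
Each is the inner product of $g$ with a $\{0,\pm1\}$-vector having at most $2\Lambda w$ nonzero entries. For large $p$ we have $2\Lambda w\le\kappa W/4$, so Lemma 4.1 applies. For $L_0\ge1$ and $y'=L_0\sqrt{2\Lambda w}$ it gives
$$\mathbb Q\big(t^*=t,\ \max(V_t,V_I)>y'\big)\le\frac M{L_0\sqrt{Wn}} .$$

There are at most $\Lambda W$ values of $t$ in $(t_1,t_2]$. Choose $\varepsilon$ small and $L_0$ large, in terms of $K$ and $\gamma$ only, so that each of these two losses is at most a quarter of the bound in (5.2).

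If $t^*=t$ lies in $I$ and $V_t,V_I\le y'$, then $H_u=H_t+2V_t\le2y'$. So the event
$$A_I=\{H_0,\dots,H_u>0,\ \ H_u\le2y',\ \ V_I\le y'\}$$
occurs. It follows that
$$\sum_{I\text{ light}}\mathbb Q(A_I)\ge\tfrac12\kappa_1\sqrt{W/n} .$$

*Step 4: forcing the flip.* The event $A_I$ does not involve the $g_j$ with $j\in U_I$. It is therefore independent of the event $\sum_{j\in U_I}g_j>2y'$, which has probability at least $\Phi(-2L_0\sqrt{2\Lambda/\kappa})$ by (R3). When both events occur,
$$H_{u'}=H_u+2V_I-2\sum_{j\in U_I}g_j<0 .$$
These intersections are disjoint for different $I$, because each forces $u<t^*\le u'$. So their union $F$ satisfies $\mathbb Q(F)\ge\kappa_2\sqrt{W/n}$.

Suppose $F$ occurs through the window $I$, and let $q$ be the corresponding grid point. The actual run agrees with the frozen run up to $z_u$, and its state there is $X^q$. Conditions (M1) and (M2) hold with $L=2L_0\sqrt{2\Lambda}$. By Remark 2.1, the actual run flips $i$ in $(q,q+w]$ after at most $2\Lambda w$ other flips of that window. So $i$ is $(3\Lambda,L)$-marked.

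Since $W/n\ge2^{-p_0}(\theta_2-\theta_1)/4$, inequality (5.1) gives the required $\alpha$. $\square$

### 5.2. The lower bound

**Theorem 5.3.** *Run any of the four incremental searches of Definition 1.2 on a Gaussian instance, from a starting point independent of the instance. For every fixed $\theta\in(0,1]$ and $K$, with high probability every $\lceil\theta n\rceil$ consecutive stages contain more than $Kn$ flips.*

*Proof.* There is a finite family of intervals $[\theta_1,\theta_2]\subset(0,1)$ such that, for large $n$, any $\lceil\theta n\rceil$ consecutive stages contain one of the ranges $[\theta_1n,\theta_2n]$. Also $n/\ell$ is bounded. So it suffices to prove (2.1) for all $\theta_1$, $\theta_2$ and $K\ge1$.

Suppose instead that $E_n=\{T(k_0,k_0+\ell]\le K\ell\}$ has probability at least $\eta>0$ along a subsequence. Take $\varepsilon$ and $L$ from Proposition 5.2. Partition $(k_0,k_0+\ell]$ into $2^p$ equal windows $I$, and put
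$$O_p=\sum_I\big(T(I)-\Lambda|I|\big)_+ .$$
Splitting a window cannot decrease its contribution, so $O_p$ is nondecreasing in $p$. Also $O_p\le K\ell$ on $E_n$.

Pass to a further subsequence along which $\omega_p=\lim_n\mathbb E[O_p;E_n]/\ell$ exists for every $p$. The sequence $\omega_p$ is nondecreasing and bounded. Hence we can choose $p_0$ such that
$$\omega_p-\omega_{p_0}\le\eta\varepsilon/32\qquad\text{for all }p>p_0 .$$
We also take $p_0$ so large that Lemma 2.2, with $2\Lambda$ in place of $\Lambda$, applies to windows of length $W=2^{-p_0}\ell$.

Fix a large $p$. On $E_n$, condition (R1) always holds, and at most $K\ell/(\Lambda W)=\ell/(8W)$ of the windows of length $W$ have more than $\Lambda W$ flips. So at least $3\ell/(8W)$ values of $k$ satisfy the flip bounds in (R2).

Suppose that for one such $k$ the heavy windows have more than $\varepsilon W$ flips. Then $(k+W,k+2W]$ contributes nothing to $O_{p_0}$ and more than $\varepsilon W/2$ to $O_p$. This happens for at most $2(O_p-O_{p_0})/(\varepsilon W)$ values of $k$.

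The conditions on fresh coordinates hold with high probability by Lemma 2.2. So the expected number of $\varepsilon$-regular $k$ is at least
$$\Big(\frac38-\frac1{16}\Big)\frac{\eta\ell}W-o(1)\ge\frac{\eta\ell}{4W}.$$

Summing Proposition 5.2 over $k$ and over the $W$ choices of $i$ gives
$$\mathbb EZ_p(3\Lambda,L)\ge\alpha\eta\ell/4-o(n)$$
along the subsequence. This holds for every large $p$ with the same $\alpha$, which contradicts Proposition 3.3. $\square$

**Corollary 5.4.** *Fix $K$. With high probability over a Gaussian instance, Algorithm 1 of [8] makes more than $Kn$ flips from all but an $o(1)$ fraction of the $2^n$ starting points. In particular, Conjecture 4.8 of [8] fails on almost all large Gaussian instances, whatever constant replaces $2$.*

*Proof.* By Theorem 5.3, the expected fraction of starting points that need at most $Kn$ flips tends to zero. Apply Markov's inequality. $\square$

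**Remark 5.5.** The lower bound is caused by the demand for exact membership in a cone $P_x$. With high probability the objective varies by $O(n^{3/2})$ over the cube. So any search that accepts only improvements of at least $\epsilon\sqrt n$ stops after $O(n/\epsilon)$ flips. By Theorem 5.3, for each fixed $\epsilon>0$, with high probability all but an $o(1)$ fraction of the flips of Algorithm 1 gain less than this.

The choice of $p_0$ in the proof rests on compactness, and we do not obtain a rate in Theorem 5.3. The theorem therefore does not decide the quasi-linear conjecture of [1]. It also does not cover the usual greedy and random rules, which choose among all $n$ coordinates from the start.

The mean iteration counts in [8, Table 1] grow from $42.19$ at $n=50$ to $104.81$ at $n=100$, a local exponent of about $1.3$. This suggests the following.

**Conjecture 5.6.** There is $a>0$ such that Algorithm 1 of [8], run on a Gaussian instance from a fixed start, makes at least $n^{1+a}$ flips with high probability.
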